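\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsfonts,amsmath,amsthm,geometry,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\n}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Compl}{Compl}
\DeclareMathOperator{\gw}{gw}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{An outer approximation method for variational inequalities\\ which is nearly optimal on every feasible set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
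We determine, up to logarithmic factors, how many values of a monotone $L$-Lipschitz mapping are needed to solve a variational inequality on a given bounded closed convex set $C$ in Hilbert space. For every $C$ and every accuracy $\e$, the answer is the sequential fat-shattering dimension of $C$ at the scale $\sqrt{\e/L}$. An outer approximation method attains this bound. No deterministic method does better, even for affine mappings with a skew-adjoint linear part. The same dimension determines the complexity of smooth and nonsmooth convex minimization over $C$.
\end{abstract}

\section{Introduction}

Let $H$ be a real Hilbert space with inner product $(\cdot,\cdot)$. Given $C\subset H$ and $A\colon C\to H$, we look for $x^*\in C$ satisfying
\begin{equation}\label{vip}
(Ax^*,x-x^*)\ge0\quad\forall x\in C.
\end{equation}
Our assumptions are these.\\
(C1)\quad $C$ is closed and convex, with diameter $D\in(0,\infty)$.\\
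(C2)\quad $(Ax-Ay,x-y)\ge0$ for all $x,y\in C$.\\
(C3)\quad $\n{Ax-Ay}\le L\n{x-y}$ for all $x,y\in C$.\\
The error of a point $z\in C$ is measured by $\gap(z)=\sup_{w\in C}(Aw,z-w)$. This function is nonnegative and vanishes exactly at the solutions of \eqref{vip}.

In problems of optimal control, one value of $A$ may cost far more than any operation with $C$. This was the motivation of Malitsky and Semenov \cite{MS} for a hybrid method with a single value of $A$ per iteration. They also observed that its performance depends on the feasible set. This leads to the question of how many values of $A$ are needed in total on a given set $C$.

Let $\Compl(C,L,\e)$ be the least number of values with which a deterministic method can guarantee $\gap\le\e$ for all $A$ satisfying (C2) and (C3). The method knows $C$, $L$ and $\e$, and its other computations are not counted.

The answer is geometric. Remove from $C$ an open slab of width $2r$, leaving two nonempty parts. Do the same in each part, choosing the slabs independently, and continue. Let $d(C,r)$ be the largest number of such rounds that can be completed. We prove that, for $0<\e\le LD^2$,
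\begin{equation}\label{main}
\lambda^{-2}\bigl(1+d(C,\delta)\bigr)\ \lesssim\ 1+\Compl(C,L,\e)\ \lesssim\ \lambda^{17}\bigl(1+d(C,\delta)\bigr),
\end{equation}
where $\delta=\sqrt{\e/L}$, $\lambda=\log(eD/\delta)$, and $\lesssim$ hides an absolute constant. The set need not be symmetric, compact or solid, and nothing is assumed about $d(C,r)$ at other scales.

The upper bound is attained by the iteration
\begin{equation*}
\begin{cases}
y_t=P_{C_{t-1}}x_t,\\
z_t\in\argmin\{(Ay_t,w)\colon w\in C_{t-1},\ \n{w-x_t}\le\delta/5\},\\
C_t=\{w\in C_{t-1}\colon (Az_t,z_t-w)\ge\e\},
\end{cases}
\end{equation*}
where $C_0=C$ and $P$ stands for the metric projection. The main work lies in the choice of the centers $x_t$, which is given in Section \ref{algorithm}.

\section{Relation to the previous work}

The extragradient method \cite{Kor} uses two values of $A$ per iteration, and so do its hybrid versions \cite{NT,CGR}. Popov's method \cite{Pop} and the hybrid method \cite{MS} use one. As for the total number, Nemirovski \cite{Nem} proved the bound $O(LD^2/\e)$. This order is optimal for Euclidean balls of large dimension, already for bilinear saddle point problems \cite{OX}. On a fixed finite-dimensional set, cutting planes give a bound that is logarithmic in $1/\e$ \cite{NY}.

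Much less is known between these extremes. Guzm\'an \cite{Guz} asked whether a small feasible set, such as an $\ell_1$-ball, permits faster minimization in high dimension. Bullins, Guzm\'an, Mart\'inez-Rubio and Molina \cite{BGMM,MBGM} and Mart\'inez-Rubio and Guzm\'an \cite{MG} recently obtained nearly optimal rates on $\ell_p$-balls, with regularity measured in $\ell_q$. For problem \eqref{vip} on an $\ell_1$-ball, Loginov et al.\ \cite{Log} obtained the order $\e^{-1/2}$, up to logarithms, from extragradient steps with deep cuts. These papers are the closest to ours. Unlike them, we measure regularity only in the Hilbert norm and we make no attempt at computational efficiency. In exchange, we obtain matching bounds for each set and each accuracy. We know of no earlier result of this kind.

The number $d(C,r)$ is the sequential fat-shattering dimension of Rakhlin, Sridharan and Tewari \cite{RST}, up to normalization of the scale. It is a real-valued form of Littlestone's dimension \cite{Lit}. The idea of using it, through an online game, for upper bounds in offline optimization is from \cite{BGMM}. Srebro and Sridharan \cite{SS} bounded oracle complexity from below by the ordinary fat-shattering dimension, in which all parts use the same slab in a given round. Section \ref{examples} shows that the true complexity can be almost the square of that dimension.

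Our proof borrows several techniques. The sets $C_t$ and the deep cuts follow level methods \cite{LNN,Log}. Lemma \ref{central} uses the minimax and symmetrization technique of \cite{AABR,RST}. The first step of Lemma \ref{subspace} adapts the comparison of Gaussian averages with volumes due to Milman and Pisier \cite{MP}. The change of metric in Lemma \ref{rule} is a space dilation in the sense of Shor \cite{Shor}. The hard instances are the classical chains \cite{NY,OX}.

Three steps appear to be new.
\begin{itemize}
\item A bound on $d(C,\rho)$ at one scale forces decay of order $1/r$ at all larger scales $r$, once a subspace of dimension about $d(C,\rho)$ is factored out (Lemma \ref{subspace}).
\item This subspace can be restored at an additive cost (Lemma \ref{rule}).
\item A hard chain can be fitted into an arbitrary set $C$ while a method is running (Lemmas \ref{split} and \ref{resist}).
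\end{itemize}

\section{Preliminaries}

After a translation we may assume that $0\in C$, so that $\n x\le D$ on $C$. Logarithms are natural, and $u\otimes u$ denotes the operator $x\mapsto(u,x)u$.

An \emph{$r$-tree of depth $m$} in a set $Q$ consists of the following data. For each word $\alpha$ of fewer than $m$ signs there are a vector $g_\alpha$ with $\n{g_\alpha}\le1$ and a number $s_\alpha$. For each \emph{leaf} $\omega\in\{\pm1\}^m$ there is a point $x_\omega\in Q$ such that
\[
\omega_t\bigl((g_\alpha,x_\omega)-s_\alpha\bigr)\ge r\quad\text{for }\alpha=(\omega_1,\dots,\omega_{t-1}),\quad t=1,\dots,m.
\]
We define $d(Q,r)$ as the largest depth of such a tree, and put $d(\emptyset,r)=-1$. Suppose that $\n x\le R$ on $Q$. Summing over $t$ and averaging over $\omega$ gives $mr\le R\sqrt m$, so
\begin{equation}\label{trivial}
d(Q,r)\le R^2/r^2.
\end{equation}

A \emph{predictor} is a real function $\pi$ of finite sequences of vectors. A family $\mathcal P$ of predictors \emph{fits $Q$ with error $r$ for $T$ steps} if, for every $x\in Q$ and all $g_1,\dots,g_T$ of norm at most one, some $\pi\in\mathcal P$ satisfies
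\[
|\pi(g_1,\dots,g_t)-(g_t,x)|\le r,\quad t=1,\dots,T.
\]
The first lemma is known \cite{Lit,RST}. We include its short proof.

\begin{lemma}\label{predict}
Let $\n x\le R$ on a nonempty set $Q$. Some family of at most $(1+T(2R/r+2))^{d(Q,r)}$ predictors fits $Q$ with error $3r$ for $T$ steps.
\end{lemma}
\begin{proof}
At most $2R/r+2$ of the intervals $[jr,(j+1)r)$, $j\in\mathbb Z$, meet $[-R,R]$. We use only these $j$. A predictor is specified by a list of at most $d(Q,r)$ pairs $(t,j)$ with distinct $t\le T$. It keeps a set $Y$, initially $Q$. On receiving $g_t$ it forms the slices $Y_j=\{y\in Y\colon jr\le(g_t,y)<(j+1)r\}$. If $(t,j)$ is listed, it outputs $(j+\frac12)r$ and replaces $Y$ by $Y_j$. Otherwise it outputs $(j+\frac12)r$ for the least $j$ maximizing $d(Y_j,r)$.

Given $x$ and $(g_t)$, build the list step by step. Let $x\in Y_i$, and let $j$ be the maximizing index. Add $(t,i)$ to the list if $|i-j|\ge3$. In that case a slab of width $2r$ separates $Y_i$ from $Y_j$, and hence $d(Y_i,r)\le d(Y,r)-1$. Since $x$ remains in $Y$, at most $d(Q,r)$ pairs are added.
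\end{proof}

The letter $\Gamma$ denotes a standard Gaussian vector in a finite-dimensional space. For a set $Q$ in such a space put $\gw(Q)=\E\sup_{x\in Q}(\Gamma,x)$. For a general $Q$, take the supremum over finite-dimensional orthogonal projections. We write $\Ent$, $I$ and $\KL$ for entropy, mutual information and relative entropy. We use the following two classical results.

\begin{lemma}\label{gauss}\leavevmode
\begin{itemize}
\item[i)] (Tsirelson--Vitale, see \cite{Vit}.) Every finite set $Q\subset\R^k$ satisfies
\[\E\exp\max_{x\in Q}\bigl((\Gamma,x)-\n x^2/2\bigr)\le\exp\gw(Q).\]
\item[ii)] (Pisier's $K$-convexity estimate \cite[Chapter 2]{Pis}.) Let $\n\cdot_*$ be any norm on $\R^M$, and let $\varphi\colon\R^k\to\R^M$ be measurable with $\n\varphi_*\le1$. Put $a_i=\E\,\Gamma_i\varphi(\Gamma)$. Then $\E\n{\sum_i\Gamma_ia_i}_*\lesssim\log(1+M)$.
\end{itemize}
\end{lemma}

Let $X$ be independent of $\Gamma$ and take finitely many values, all in $Q$. Compare the conditional densities of $X+\sigma\Gamma$ with their normalized pointwise maximum. Part i) then gives
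\begin{equation}\label{channel}
I(X;X+\sigma\Gamma)\le\gw(Q)/\sigma.
\end{equation}
We also need one case of Fano's inequality.
\begin{itemize}
\item[(F)] If a random sign can be guessed from some data with error probability at most $\mathbb P(\Gamma_1\ge2)$, then its entropy given these data is less than $0.11$.
\end{itemize}

\begin{lemma}\label{width}
Let $\n x\le R$ on $Q$, and let $V$ be a finite-dimensional subspace. Then
\[d(Q,r)\le\dim V\cdot\log(1+4R^2/r^2)+4\gw(P_{V^\perp}Q)/r.\]
\end{lemma}
\begin{proof}
Take an $r$-tree of depth $m$, and work in the span of $V$ and all its points and vectors. Let $\omega$ be a uniform leaf and put $Z=x_\omega+\frac r2\Gamma$. Given $Z$ and $\alpha=(\omega_1,\dots,\omega_{t-1})$, guess $\omega_t$ by the sign of $(g_\alpha,Z)-s_\alpha$. By (F), $I(\omega;Z)\ge m(\log2-0.11)\ge m/2$.

The noises in $V$ and $V^\perp$ are independent, so $I(\omega;Z)\le I(\omega;P_VZ)+I(\omega;P_{V^\perp}Z)$. The first term is at most the Gaussian channel capacity, which does not exceed $\frac12\dim V\cdot\log(1+4R^2/r^2)$. The second is bounded by \eqref{channel}.
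\end{proof}

Consider an $r$-tree of depth $m\ge1$ in $C$, and put
\[\eta=\frac{r^3}{100D^2}.\]
A set $Y$ of leaves is \emph{pinned at $c$ along} a unit vector $e$ if all the numbers $(e,x_\omega)$, $\omega\in Y$, are within $\eta$ of $c$, and $c$ is one of them.

\begin{lemma}\label{split}\leavevmode
\begin{itemize}
\item[i)] Every nonempty $Y$ has a subset of size at least $|Y|\eta/(3D)$ pinned along a prescribed unit vector.
\item[ii)] Let $|Y|\ge2$, and let $Y$ be pinned along $j\le26D^2/r^2$ orthonormal vectors. Then there is a unit vector $e$ orthogonal to them with the following property. For every $c_0\in\R$, some subset of $Y$ of size at least $|Y|/\kappa$ is pinned along $e$ at a number $c$ with $|c-c_0|\ge r/2$. Here $\kappa=6mD/\eta$, so that $\log\kappa\lesssim\log(eD/r)$.
\end{itemize}
\end{lemma}
\begin{proof}
Part i) is the pigeonhole principle.

For ii), descend from the root, always keeping the larger of the two parts into which the current node divides what remains of $Y$. In $m$ steps we discard $|Y|-1\ge|Y|/2$ leaves. Hence at some node $\alpha$ both parts $Y^\pm$ have size at least $|Y|/(2m)$. For $\omega\in Y^+$ and $\omega'\in Y^-$ we have $(g_\alpha,x_\omega-x_{\omega'})\ge2r$. The component of $g_\alpha$ in the span of the given vectors contributes at most $2\eta\sqrt j\le r$. The other component, after normalization, is therefore a unit vector $e$ with $(e,x_\omega-x_{\omega'})\ge r$ for all such pairs. On one of the sets $Y^\pm$, all values $(e,x_\omega)$ are at distance at least $r/2$ from $c_0$. Apply i) to this set. The estimate of $\kappa$ follows from \eqref{trivial}.
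\end{proof}

We finish the section with a rule for changing the scale.

\begin{lemma}\label{scale}
If $0<r\le r'\le D$, then $d(C,r)\lesssim(r'/r)^2\log(eD/r)\,\bigl(1+d(C,r')\bigr)$.
\end{lemma}
\begin{proof}
Take an $r$-tree of depth $m\ge1$ and put $j=\lceil25(r'/r)^2\rceil$. Let $Y$ be any set of at least $2\kappa^j$ leaves. Starting from $Y'=Y''=Y$, repeat the following step $j$ times. Lemma \ref{split}~ii) for $Y''$ gives a new orthonormal vector $e_i$. Pin $Y'$ along $e_i$ at some $c_i'$, and then pin $Y''$ at some $c_i''$ with $|c_i'-c_i''|\ge r/2$.

The final sets have size at least $|Y|\kappa^{-j}$. In the direction $\sum_i(c_i'-c_i'')e_i$, their points are separated by at least $(r/2-2\eta)\sqrt j\ge2r'$. Repeating this division, we obtain an $r'$-tree of depth $k$ whenever $2^m\ge2\kappa^{jk}$. Thus $2^m<2\kappa^{j(1+d(C,r'))}$.
\end{proof}

\section{Algorithm and its convergence}\label{algorithm}

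Consider a deterministic procedure which names a point $x_1\in H$, receives a unit vector $g_1$, names $x_2$, and so on. We call it a \emph{$(T,\tau)$-rule} for $C$ if, whatever vectors it receives, no $w\in C$ satisfies
\begin{equation}\label{survive}
(g_t,w-x_t)\ge\tau,\quad t=1,\dots,T.
\end{equation}

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item Take a $(T,\delta/5)$-rule for $C$, where $\delta=\sqrt{\e/L}$. Put $C_0=C$ and $t=1$.
\item\label{step} Let $x_t$ be the point named by the rule, and let $U_t=\{w\in C_{t-1}\colon\n{w-x_t}\le\delta/5\}$. If $U_t$ is empty, put $C_t=C_{t-1}$. Otherwise compute
\begin{gather*}
y_t=P_{C_{t-1}}x_t,\qquad z_t\in\argmin_{w\in U_t}(Ay_t,w),\\
C_t=\{w\in C_{t-1}\colon(Az_t,z_t-w)\ge\e\}.
\end{gather*}
\item If $C_t$ is empty, stop and return $\bar z=\sum_i\theta_iz_i$, where the convex weights $\theta_i$ satisfy
\begin{equation}\label{certificate}
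\sum_i\theta_i(Az_i,z_i-w)\le\e\quad\forall w\in C.
\end{equation}
Otherwise give the rule the unit vector $g_t$ in the direction $P_{C_t}x_t-x_t$, increase $t$ by one, and go to step \ref{step}.
\end{enumerate}
\end{algorithm}

We begin by checking that the algorithm stops with a correct answer.

\begin{lemma}\label{stop}
Algorithm \ref{alg} uses at most $2T$ values of $A$ and returns a point with $\gap(\bar z)\le\e$.
\end{lemma}
\begin{proof}
If $U_t\ne\emptyset$, then $y_t\in U_t$, and $z_t$ exists by weak compactness. For $w\in U_t$,
\begin{equation}\label{clear}
(Az_t,z_t-w)\le(Az_t-Ay_t,z_t-w)\le L(2\delta/5)^2<\e.
\end{equation}
So in either case a nonempty $C_t$ satisfies $\dist(x_t,C_t)>\delta/5$. By the projection inequality, $(g_t,w-x_t)\ge\delta/5$ on $C_t$. The sets are nested, so the definition of a rule forces $C_t=\emptyset$ for some $t\le T$.

At that moment $\min_i(Az_i,z_i-w)<\e$ for all $w\in C$, and the minimax theorem provides the weights in \eqref{certificate}. By monotonicity, $(Aw,\bar z-w)\le\sum_i\theta_i(Az_i,z_i-w)\le\e$.
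\end{proof}

It remains to construct a short rule. Fix $0<\delta\le D$ and put
\[
\La=\La_0+2\lceil\log(D/\delta)\rceil,\qquad\rho=\frac{\delta}{40\La^3},\qquad n=1+d(C,\rho),\qquad N=n\La^2,\qquad W=N\rho\La^3.
\]
Here $\La_0$ is a sufficiently large absolute integer. The constants hidden in the next three lemmas do not depend on it. We have $\log(D/\rho)\le\La$, and $\log N\lesssim\La$ by \eqref{trivial}.

\begin{lemma}\label{subspace}
There is a subspace $V$ with $\dim V<N$ such that
\[d(P_{V^\perp}C,r)\le8W/r\quad\forall r\ge\rho.\]
\end{lemma}
\begin{proof}
By Lemma \ref{predict}, a family $\mathcal P$ with $\log|\mathcal P|\lesssim n\La$ fits $C$ with error $3\rho$ for $2N$ steps. For large $\La_0$ we have $\log|\mathcal P|\le N/8$.

\emph{Step 1.} We find $V$ with $\dim V<N$ such that
\begin{equation}\label{smallwidth}
\gw(P_EC)\le W\quad\text{for every subspace }E\perp V\text{ with }\dim E\le N.
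\end{equation}
Suppose that there is none, and start from $V_0=\{0\}$. Given $V_{l-1}$ of dimension less than $N$, choose $E\perp V_{l-1}$ violating \eqref{smallwidth}. There is a measurable map $x\colon E\to C$ with finitely many values such that $\E(\Gamma,x(\Gamma))>W$. Define $J_l\colon E\to H$ by $J_lu=\E(\Gamma,u)x(\Gamma)$.

The trace of $P_EJ_l$ exceeds $W$, and so does the sum of its singular values $s_1\ge s_2\ge\cdots$. Hence some $m_l\le N$ satisfies
\[s_{m_l}\ge\frac{W}{m_l(1+\log N)}.\]
Choose orthonormal systems $(u_{l,j})$ and $(f_{l,j})$ in $E$ with $P_EJ_lu_{l,j}=s_jf_{l,j}$ for $j\le m_l$. Obtain $V_l$ by adjoining the vectors $J_lu_{l,j}$ to $V_{l-1}$. Stop as soon as $M=\sum_lm_l\ge N$. Then $M<2N$.

Let $F\colon H\to\R^M$ have coordinates $(f_{l,j},\cdot)$, and let $\Theta$ be the matrix with columns $(m_l/M)FJ_lu_{l,j}$. Since $f_{l,j}\perp V_{l-1}$, this matrix is triangular, and
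\[(\det\Theta)^{1/M}\ge\frac{W}{M(1+\log N)}\gtrsim\rho\La^2.\]
Its columns lie in the span of the compact symmetric convex set $K=F(C-C)$. Thus $K$ is the unit ball of a norm $\n\cdot_*$ on $\R^M$, and $F(C)\subset K$. Lemma \ref{gauss}~ii) gives $\E\n{FJ_l\Gamma}_*\lesssim\La$. By Jensen's inequality, the same holds when $\Gamma$ is projected onto the span of the $u_{l,j}$. The weights $m_l/M$ sum to one, so $\E\n{\Theta\Gamma}_*\le c\La$ with an absolute constant $c$. Markov's inequality and the bound on the Gaussian density give
\begin{equation}\label{volume}
\frac12\le\mathbb P(\Theta\Gamma\in2c\La K)\le\frac{(2c\La)^M\operatorname{vol}K}{\det\Theta}.
\end{equation}
On the other hand, $F(C)$ is covered by $|\mathcal P|$ cubes of side $6\rho$. Therefore $\operatorname{vol}K\le e^{N/4}(12\rho)^M$, and the right side of \eqref{volume} is at most $(c'/\La)^M$ with an absolute $c'$. This is a contradiction for large $\La_0$.

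\emph{Step 2.} Fix $V$ satisfying \eqref{smallwidth}. Suppose that $P_{V^\perp}C$ has an $r$-tree of depth $m\ge8W/r$, where $r\ge\rho$. Projecting its vectors and lifting its points, we get an $r$-tree in $C$ with all $g_\alpha\perp V$. In particular $m\le N$. Put
\[k=\lceil N/m\rceil,\qquad\sigma=\frac r{2k}.\]
Then $N\le km\le2N$ and $\sigma\ge rm/(4N)\ge2\rho\La^3$.

Choose independent uniform leaves $\omega^1,\dots,\omega^k$. By convexity, $\bar x=\frac1k\sum_lx_{\omega^l}$ belongs to $C$. Write the leaves one after another as $k$ blocks of a word $b=(b_1,\dots,b_{km})$. Let $g_i$ be the vector at the node where the sign $b_i$ is chosen. It depends only on $b_{<i}$. Apply the Gram--Schmidt process to $(g_i)$ to obtain $(f_i)$, with $f_i=0$ when $g_i$ lies in the span of its predecessors. With independent standard Gaussian variables $\xi_i$, put
\[Y_i=(f_i,\bar x)+\sigma\xi_i,\qquad\mathcal I=\sum_{i=1}^{km}I(b;Y_i\mid b_{<i},Y_{<i}).\]
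We estimate $\mathcal I$ from both sides.

Let $p_b$ be the density of $Y$ given $b$. Let $q_b$ be the uniform mixture, over $\pi\in\mathcal P$, of the Gaussian densities with means $\pi(f_1,\dots,f_i)$ and covariance $\sigma^2\mathrm{Id}$. Under $q_b$, the conditional law of $Y_i$ given $Y_{<i}$ depends on $b$ only through $b_{<i}$. Mutual information is at most the mean relative entropy with respect to any such reference law. By the chain rule,
\begin{equation}\label{upperI}
\mathcal I\le\E\KL(p_b\,\|\,q_b)\le\log|\mathcal P|+\frac{km(3\rho)^2}{2\sigma^2}<\frac N4.
\end{equation}
For the middle inequality we retain in $q_b$ only a predictor which fits $\bar x$.

Now fix a block $l$. Let $O$ denote all the other leaves, and let $Y^-$ denote the observations preceding this block. Given $O$, the nonzero vectors $f_i$ preceding the block are fixed. They form an orthonormal basis of a subspace $E\perp V$ of dimension at most $(k-1)m<N$. Observing $Y^-$ then amounts to observing $P_Ex_{\omega^l}+k\sigma\Gamma$ and some independent noise. By \eqref{channel} and \eqref{smallwidth},
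\[\Ent(\omega^l\mid O,Y^-)\ge m\log2-2W/r\ge m(\log2-\tfrac14).\]
Revealing $Y_i$ and $b_i$ alternately within the block, we also have
\[
\Ent(\omega^l\mid O,Y^-)=\sum_{i\text{ in block }l}\Bigl(I(\omega^l;Y_i\mid O,b_{<i},Y_{<i})+\Ent(b_i\mid O,b_{<i},Y_{\le i})\Bigr).
\]
From $O$, $b_{<i}$ and $Y_{\le i}$ one can compute
\[k\sum_{j\le i}(g_i,f_j)Y_j-\sum_{l'\ne l}(g_i,x_{\omega^{l'}}).\]
Given $b$, this is Gaussian with mean $(g_i,x_{\omega^l})$ and standard deviation at most $r/2$. By (F), every entropy term in the sum is less than $0.11$. Every information term is at most the corresponding term of $\mathcal I$, by the chain rule. So each block contributes at least $m(\log2-0.36)>m/4$ to $\mathcal I$. Hence $\mathcal I>N/4$, contrary to \eqref{upperI}.
\end{proof}

The next lemma treats sets with this $1/r$ decay. It bounds the sum of the distances from a surviving point to all the cutting hyperplanes, and we shall need this full sum.

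\begin{lemma}\label{central}
Let $Q$ be a nonempty closed convex subset of a Hilbert space with $\n x\le R$ on $Q$, and let $0<r_0\le R$. Suppose that, for each $r\ge r_0$, a family of at most $e^{\beta/r}$ predictors fits $Q$ with error $r$ for $2T$ steps. Then one can choose $q_t\in Q$, as a function of previously received vectors $h_1,\dots,h_{t-1}$ of norm at most one, with the following property. If $t\le T$ and $q\in Q$ satisfies $(h_i,q-q_i)\ge0$ for all $i\le t$, then
\[\sum_{i\le t}(h_i,q-q_i)\lesssim r_0T+\beta\log(2R/r_0).\]
\end{lemma}
\begin{proof}
Let $\mathcal A$ be the class of functions $a(x)=(h,x)-s$ with $\n h\le1$ and $|s|\le R$. Put $\psi(u)=u_+-64u_-$, where $u_\pm=\max\{\pm u,0\}$. Define
\begin{align*}
\Phi_T(a_1,\dots,a_T)&=\sup_{x\in Q}\sum_{t=1}^T\psi(a_t(x)),\\
\Phi_{t-1}(a_1,\dots,a_{t-1})&=\min_{q\in Q}\sup_{a\in\mathcal A}\bigl(\Phi_t(a_1,\dots,a_{t-1},a)-8a(q)\bigr).
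\end{align*}
These functions are bounded, and the minima exist by weak compactness. Let $q_t$ be a minimizer. On receiving $h_t$, put $a_t=(h_t,\cdot-q_t)$. Since $a_t(q_t)=0$, the values $\Phi_t$ do not increase. Padding the sequence with zero vectors shows that the sum in the statement is at most $\Phi_0$.

By the Kneser--Fan minimax theorem \cite{Fan},
\[\Phi_{t-1}=\sup_p\min_{q\in Q}\E_{a\sim p}\bigl(\Phi_t(a_1,\dots,a_{t-1},a)-8a(q)\bigr),\]
where $p$ runs over finitely supported laws on $\mathcal A$. The theorem applies because the payoff is affine in each variable and weakly continuous in $q$.

For each history choose a law $p_t$ which is optimal to within $r_0$. Draw two independent functions from $p_t$. Let a fair coin decide which of them is $a_t$ and which is $a_t'$. Only $a_t$ enters the history. Unwinding the recursion and using Jensen's inequality, we get
\begin{equation}\label{ghost}
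\Phi_0-r_0T\le\E\sup_{x\in Q}\sum_t\bigl(\psi(a_t(x))-8\,\E_{a\sim p_t}a(x)\bigr)\le\E\sup_{x\in Q}\sum_t\bigl(\psi(a_t(x))-8a_t'(x)\bigr).
\end{equation}
We have $\psi(a)-8a'=(a_+-8a'_+)+8(a'_--8a_-)$. It therefore suffices to bound $\E\sup_x\sum_t(u_t-8v_t)$, where $(u_t,v_t)$ is either $(a_t(x)_+,a_t'(x)_+)$ or $(a_t'(x)_-,a_t(x)_-)$.

For $u,v\in[0,2R]$, summing geometric series gives
\begin{equation}\label{layers}
u-8v\le4r_0+\sum_{r}4r\bigl(\one\{u\ge4r\}-2\cdot\one\{v\ge2r\}\bigr),
\end{equation}
where $r$ runs over the numbers $2^jr_0\le R$, $j\ge0$. Fix such an $r$. At each step, show the gradients of both drawn functions to the predictors before the coin is tossed. Each predictor then provides estimates $\hat u_t,\hat v_t$. Put $\chi_t=\one\{\hat u_t\ge3r\}$ and $\chi_t'=\one\{\hat v_t\ge3r\}$. For a predictor which fits $x$, the bracket in \eqref{layers} is at most $\chi_t-2\chi_t'$.

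For any fixed predictor, the coin only permutes $\chi_t$ and $\chi_t'$. Since $e^{1/3}+e^{-2/3}<2$, the exponential of $\frac13\sum_{i\le t}(\chi_i-2\chi_i')$ is a supermartingale. Consequently
\[\E\max_\pi\sum_t(\chi_t-2\chi_t')\le3\beta/r.\]
Each scale in \eqref{layers} thus contributes at most $12\beta$. Substitution into \eqref{ghost} proves the lemma.
\end{proof}

We now restore the subspace $V$, in whose directions $C$ may be very long. The idea is to shrink these directions and to gradually undo the distortion. The distances to the cuts are recorded in extra coordinates, which stay in an $\ell_1$-ball by Lemma \ref{central}.

\begin{lemma}\label{rule}
There is a $(T,\delta/5)$-rule for $C$ with $T=n\La^{10}$.
\end{lemma}
\begin{proof}
Take $V$ from Lemma \ref{subspace} and put
\[
\Pi=\frac D\rho P_V+P_{V^\perp},\qquad B=\{b\in\R^T\colon\n b_1\le\rho T\},\qquad Q=\Pi^{-1}C\times B\subset H\oplus\R^T.
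\]
For $w\in C$, the point $\Pi^{-1}w$ is within $\rho$ of $P_{V^\perp}w$. Also $\gw(B)\le\rho T\sqrt{2\log(2T)}$, so Lemma \ref{width} gives $d(B,r)\lesssim\rho T\La^{1/2}/r$.

For $r\ge8\rho$, apply Lemma \ref{predict} at the scale $r/8$ to $P_{V^\perp}C$ and to $B$, and add the predictors in pairs. The resulting family fits $Q$ with error $r$. Since $W\le\rho T$, Lemma \ref{central} applies with $r_0=8\rho$, $R=D+\rho T$ and $\beta\lesssim\rho T\La^{3/2}$. For large $\La_0$, its conclusion becomes
\begin{equation}\label{budget}
\sum_{i\le t}(h_i,q-q_i)\le\rho T/\gamma,\qquad\gamma=\La^{-3}.
\end{equation}

\emph{The rule.} We maintain closed affine subspaces $Z_t$, starting from $Z_0=H\oplus\R^T$. Let $Z_t^0$ be the linear space parallel to $Z_t$. At step $t$, take $q_t$ from Lemma \ref{central}, write $P_{Z_{t-1}}q_t=(u_t,v_t)$, and name the point $x_t=\Pi u_t$. On receiving $g_t$, put
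\begin{gather*}
p_t=P_{Z_{t-1}^0}(\Pi g_t,0),\qquad\mu_t=\max\{2,\n{p_t}\},\qquad h_t=p_t/\mu_t,\\
Z_t=\{q\in Z_{t-1}\colon(e_t,q)=\gamma(h_t,q-q_t)\},
\end{gather*}
where $e_1,\dots,e_T$ is the standard basis of $\R^T$. Give $h_t$ to the procedure of Lemma \ref{central}.

By induction, $e_j\in Z_{t-1}^0$ and $h_t\perp e_j$ for all $j\ge t$. In particular, $Z_t$ is nonempty. If $q=(\Pi^{-1}w,b)\in Z_{t-1}$, then $h_t$ and $q-P_{Z_{t-1}}q_t$ both lie in $Z_{t-1}^0$, whence
\begin{equation}\label{transfer}
(h_t,q-q_t)=(h_t,q-P_{Z_{t-1}}q_t)=(g_t,w-x_t)/\mu_t.
\end{equation}
Suppose that some $w\in C$ satisfies \eqref{survive} with $\tau=\delta/5=8\rho/\gamma$. We count the steps of two kinds.

\emph{Steps with $\n{p_t}\le2$.} Put
\[b_t=\gamma(g_t,w-x_t)/\mu_t>0,\qquad q^{(t)}=(\Pi^{-1}w,b_1,\dots,b_t,0,\dots,0).\]
We claim that $q^{(t)}\in Q\cap Z_t$. This is clear for $t=0$. Suppose it holds for all indices below $t$. By \eqref{transfer} and the orthogonality of $h_i$ to $e_j$ for $j\ge i$,
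\[(h_i,q^{(t)}-q_i)=(h_i,q^{(t-1)}-q_i)=b_i/\gamma\quad\text{for }i\le t.\]
Thus $q^{(t)}\in Z_t$. Applying \eqref{budget} to $q^{(t-1)}\in Q$ gives $\sum_{i\le t}b_i\le\rho T$, that is, $q^{(t)}\in Q$. This proves the claim. A step with $\n{p_t}\le2$ has $b_t\ge4\rho$, so there are at most $T/4$ such steps.

\emph{Steps with $\n{p_t}>2$.} Define self-adjoint operators $S_t$ on $H$ by $(S_tg,g)=\|P_{Z_t^0}(\Pi g,0)\|^2$. Then $S_0=\Pi^2$ and $\n{p_t}^2=(S_{t-1}g_t,g_t)$. The space $Z_t^0$ is the orthogonal complement of $e_t-\gamma h_t$ in $Z_{t-1}^0$. With $\alpha_t=\gamma^2/\mu_t^2$, this gives
\[S_t=S_{t-1}-\frac{\alpha_t\,S_{t-1}g_t\otimes S_{t-1}g_t}{1+\alpha_t\n{p_t}^2}.\]
By the Sherman--Morrison formula, the inverse $G_t$ of $S_t$ satisfies
\[
G_t=\Pi^{-2}+\sum_{i\le t}\alpha_ig_i\otimes g_i\ \le\ G_t':=\mathrm{Id}+\sum_{i\le t}\alpha_ig_i\otimes g_i.
\]
Let $\Delta_t=\det G_t/\det G_t'$, with determinants taken on the invariant subspace spanned by $V$ and $g_1,\dots,g_T$. Then $\Delta_t\le1$ and $\Delta_0=(\rho/D)^{2\dim V}\ge e^{-2N\La}$. Moreover,
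\[
\frac{\Delta_t}{\Delta_{t-1}}=\frac{1+\alpha_t\n{p_t}^2}{1+\alpha_t((G_{t-1}')^{-1}g_t,g_t)}\ge\frac{1+\alpha_t\n{p_t}^2}{1+\alpha_t\min\{1,\n{p_t}^2\}}\ge1.
\]
When $\n{p_t}>2$, this ratio is at least $(1+\gamma^2)/(1+\gamma^2/4)\ge e^{\gamma^2/4}$. Hence there are at most $8N\La/\gamma^2=8n\La^9\le T/2$ such steps.

The two counts add up to less than $T$, which is a contradiction.
\end{proof}

We can now prove the upper bound in \eqref{main}.

\begin{theorem}\label{upper}
Let (C1)--(C3) hold, let $0<\e\le LD^2$, and put $\delta=\sqrt{\e/L}$, $\lambda=\log(eD/\delta)$. With the rule of Lemma \ref{rule}, Algorithm \ref{alg} finds $\bar z\in C$ with $\gap(\bar z)\le\e$ using
\[O\bigl(\lambda^{17}(1+d(C,\delta))\bigr)\]
values of $A$, all at points of $C$.
\end{theorem}
\begin{proof}
Lemma \ref{scale} gives $n\lesssim\La^7(1+d(C,\delta))$. Once $\La_0$ is fixed, $\La\lesssim\lambda$. Therefore
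\begin{equation}\label{length}
T\lesssim\lambda^{17}\bigl(1+d(C,\delta)\bigr),
\end{equation}
and it remains to apply Lemma \ref{stop}.
\end{proof}

\section{Optimality of the algorithm}

For the lower bounds we allow queries anywhere in $H$. The next lemma constructs the directions of a chain in response to these queries.

\begin{lemma}\label{resist}
There is an absolute constant $c\ge1$ with the following property. Let $0<r\le D$, $m\ge1$ and $d(C,r)\ge cm\log(eD/r)$. Suppose that points $u_1,\dots,u_m\in H$ are presented one at a time. After each $u_t$ one can choose a vector $v_t$ so that
\begin{itemize}
\item[i)] the vectors $v_t$ are mutually orthogonal, $\n{v_t}\le1$, and $v_t\perp u_1,\dots,u_t$;
\item[ii)] at the end, some $w\in C$ satisfies $|(v_t,w)-r/2|\le\eta=r^3/(100D^2)$ for all $t\le m$.
\end{itemize}
\end{lemma}
\begin{proof}
Take an $r$-tree of depth $d(C,r)$. We keep an orthonormal system, initially empty, and a set $Y$ of leaves pinned along all its vectors. Initially $Y$ contains all leaves.

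When $u_t$ arrives, enlarge the system by at most one vector so that its span contains $u_t$, and pin $Y$ along this vector. Then use Lemma \ref{split}~ii) to add a vector $e_t$ and to pin $Y$ along it at a number $c_t$ with $|c_t|\ge r/2$. Put $v_t=re_t/(2c_t)$.

The system has at most $2m\le2D^2/r^2$ vectors, and each step divides $|Y|$ by at most $\kappa^2$. If $c$ is large, at least two leaves remain throughout. Take $w=x_\omega$ for any remaining leaf $\omega$.
\end{proof}

\begin{theorem}\label{lower}
Let (C1) hold, and let $\e$, $\delta$, $\lambda$ be as in Theorem \ref{upper}. Suppose that a deterministic method uses at most $m-1$ values and guarantees $\gap\le\e$ on $C$ for all affine mappings whose linear part is skew-adjoint and has norm at most $L$. Then
\[m\gtrsim\lambda^{-2}\bigl(1+d(C,\delta)\bigr).\]
Together with Theorem \ref{upper}, this proves \eqref{main}.
\end{theorem}
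\begin{proof}
Put $r=5\delta$. If $r>D$, then $d(C,\delta)\le25$ and there is nothing to prove. Otherwise, by Lemma \ref{scale}, it suffices to show that $d(C,r)<cm\log(eD/r)$.

Suppose the contrary. We may assume that the method makes exactly $m-1$ queries $u_1,\dots,u_{m-1}$ and returns $u_m\in C$. Choose $v_t$ and $w$ by Lemma \ref{resist}, and put
\[
Ax=\frac L2\sum_{t=1}^{m-1}\bigl((v_{t+1},x)v_t-(v_t,x)v_{t+1}\bigr)-\frac{Lr}4v_1.
\]
The linear part is skew-adjoint, with norm at most $L$. Since $(v_s,u_t)=0$ for $s\ge t$, the value $Au_t$ involves only $v_1,\dots,v_t$. Each query can therefore be answered when it is made, consistently with the final mapping.

If all the numbers $(v_t,w)$ were equal to $r/2$, the sum would telescope and give $Aw=-\frac{Lr}4v_m$. By ii), $\n{Aw+\frac{Lr}4v_m}\le L\eta\sqrt m$. Using $(v_m,u_m)=0$ and $m\le D^2/r^2$, we obtain
\[
\gap(u_m)\ge(Aw,u_m-w)\ge\frac{Lr}4\Bigl(\frac r2-\eta\Bigr)-L\eta\sqrt m\,D\ge\frac{Lr^2}9>\e.
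\]
This contradicts the guarantee of the method.
\end{proof}

The same lemmas apply to convex minimization. Here a query returns the value and a subgradient of a convex function $f\colon H\to\R$. The aim is a point $z\in C$ with $f(z)-\min_Cf\le\e$.

\begin{theorem}\label{minimization}
Let (C1) hold, and let $m-1$ be the least worst-case number of queries of a deterministic method for the class under consideration.
\begin{itemize}
\item[i)] For $G$-Lipschitz functions and $0<\e\le GD$, put $\lambda=\log(eGD/\e)$. Then
\[\lambda^{-2}\bigl(1+d(C,\e/G)\bigr)\lesssim m\lesssim\lambda^{17}\bigl(1+d(C,\e/G)\bigr).\]
\item[ii)] For functions with $L$-Lipschitz gradient and $0<\e\le LD^2/4$, put $\lambda=\log(LD^2/\e)$. Then
\[\lambda^{-1}k\lesssim m\lesssim\lambda^{18}k,\qquad k=\min\bigl\{j\in\mathbb Z,\ j\ge1\colon d\bigl(C,\sqrt{j\e/L}\bigr)\le j\bigr\}.\]
\end{itemize}
\end{theorem}
\begin{proof}
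i) Run Algorithm \ref{alg} with $\delta=\e/G$ and with subgradients in place of $A$. The bound in \eqref{clear} becomes $2G\cdot2\delta/5<\e$. By convexity, \eqref{certificate} gives $f(\bar z)-\min_Cf\le\e$. The upper bound now follows from \eqref{length}.

For the lower bound, repeat the proof of Theorem \ref{lower} with $r=5\e/G$ and
\[f(x)=G\max_{t\le m}\bigl(-(v_t,x)-t\eta/m\bigr).\]
At $u_t$, the pieces with index greater than $t$ are strictly inactive, so the answers are consistent. Finally, $f(u_m)-f(w)\ge G(r/2-2\eta)>\e$.

ii) By \eqref{trivial}, $k\le\lceil\sqrt{LD^2/\e}\,\rceil$, so $\delta=\sqrt{k\e/L}$ is at most $D$. Let $x^*$ minimize $f$ on $C$. A minimizer $b$ of $(\nabla f(0),\cdot)$ on $C$ satisfies $f(b)-f(x^*)\le LD^2/2$. It thus suffices to reduce the error of a point $b$ from $2\e'$ to $\e'$, for any $\e'\ge\e$, with $O(\lambda^{17}k)$ queries.

The convex function $F_b(z)=k\bigl(f(b+(z-b)/k)-f(b)\bigr)$ has an $(L/k)$-Lipschitz gradient, and $F_b(x^*)\le f(x^*)-f(b)$. Run Algorithm \ref{alg} with our $\delta$, with $A=\nabla F_b$, and with the level $\e'/2$ in place of $\e$. We make one change. If $F_b(z_t)<-\e'/2$, discard the new cut, replace $b$ by $b+(z_t-b)/k$, and repeat step \ref{step} with the same $x_t$. Each replacement decreases $f(b)$ by more than $\e'/(2k)$, so there are at most $4k$ of them.

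The bound in \eqref{clear} is now $4\e/25<\e'/2$. Hence $C_t$ becomes empty for some $t\le T\lesssim\lambda^{17}k$. Some retained cut excludes $x^*$, and the point $b$ used in this cut satisfies
\[\e'/2>(\nabla F_b(z_t),z_t-x^*)\ge F_b(z_t)-F_b(x^*)\ge-\e'/2+f(b)-f(x^*).\]
So this $b$, and also the final one, has error less than $\e'$.

For the lower bound let $k\ge2$ and $r=\sqrt{(k-1)\e/L}$, so that $d(C,r)\ge k$. Suppose that $m\le c_1k/\lambda$ with a small absolute constant $c_1$. Then Lemma \ref{resist} applies and $40m<k-1$. Put
\[f(x)=\frac L8\Bigl(\bigl((v_1,x)-r/2\bigr)^2+\sum_{t=2}^m(v_t-v_{t-1},x)^2\Bigr).\]
Its gradient is $L$-Lipschitz, and the answer at $u_t$ involves only $v_1,\dots,v_t$. Since $(v_m,u_m)=0$, the Cauchy--Schwarz inequality gives $f(u_m)\ge Lr^2/(32m)$. Also $f(w)\le Lm\eta^2/2$ and $m\le D^2/r^2$. Thus $f(u_m)-f(w)\ge Lr^2/(40m)>\e$, a contradiction.
\end{proof}

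\section{Examples}\label{examples}

We illustrate \eqref{main} on three feasible sets. Orders of complexity are stated up to logarithmic factors.

The first is the set of controls $C=\{u\in L^2(0,1)\colon0\le u\le1\}$. The normalized indicators of $k$ equal intervals give a tree of depth $k$ at the scale $\frac12k^{-1/2}$. By \eqref{trivial}, $d(C,\delta)$ has order $\delta^{-2}$. So $L/\e$ values of $A$ are needed, and the extragradient rate cannot be improved on this set.

The second set consists of the nondecreasing controls in the first one. On the $i$-th of $k$ equal intervals we may choose either of the values $(i-1)/k$ and $i/k$ independently. This gives a tree of depth $k$ at the scale $\frac12k^{-3/2}$. Conversely, let $V$ consist of the step functions on $2^J$ equal intervals. The $2^j$ Haar coefficients of level $j$ of any $u\in C$ have $\ell_1$-norm at most $2^{-j/2}$. Hence
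\[\gw(P_{V^\perp}C)\lesssim\sum_{j\ge J}2^{-j/2}\sqrt{j+1}\lesssim2^{-J/2}\sqrt{J+1}.\]
Lemma \ref{width} with $2^J\approx\delta^{-2/3}$ shows that $d(C,\delta)$ has order $\delta^{-2/3}$. Thus $(L/\e)^{1/3}$ values of $A$ are necessary and sufficient.

The third set shows why different parts must be allowed different slabs. Take orthonormal vectors $e_\alpha$ indexed by the words of fewer than $k$ signs, where $k\ge2$. Let $C$ be the convex hull of the unit vectors
\[x_\omega=r\sum_{t=1}^k\omega_te_{(\omega_1,\dots,\omega_{t-1})},\qquad r=k^{-1/2}.\]
Then $d(C,r)=k$. At this scale $C$ is as hard as the whole unit ball.

Now consider an $r$-tree in $C$ of depth $j\le k$ whose vectors depend only on the length of the word. Delete from these $j$ vectors all coordinates of absolute value less than $1/(2k)$. Points of $C$ have $\ell_1$-norm at most $\sqrt k$, so an $(r/2)$-tree remains. It uses at most $4k^3$ coordinates. The projection of $x_\omega$ onto them is determined by the longest retained prefix of $\omega$, if there is one, and the next sign. The projection of $C$ is therefore the convex hull of at most $8k^3+1$ points of the unit ball, and its Gaussian width is $O(\sqrt{\log k})$. Lemma \ref{width} gives $j\lesssim\sqrt{k\log k}$. So the ordinary fat-shattering dimension of this set is at most about the square root of its complexity.

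We close with the limitations of these results. The lower bounds concern deterministic methods. Only values of the mapping are counted: the subspace in Lemma \ref{subspace} and the strategy in Lemma \ref{central} come from existence arguments, and we do not know how to compute them efficiently for a general set. We have not tried to optimize the powers of the logarithm.

\end{document}
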